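\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\begin{document}
\title{Greedy and Local Link Schedulers for Fading Channels: A Threshold at Local Pooling Factor 2/3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study link scheduling in single-hop wireless networks with fading. Sridharan and Koksal gave a greedy scheduler that stabilizes $\sigma^*\hat\Lambda$, where $\sigma^*$ is the Local Pooling Factor (LPF) and $\hat\Lambda$ is the stability region at the mean link rates. We enlarge this guarantee in two steps, using one queue per link and no channel statistics. First, on every network, a greedy scheduler stabilizes $\sigma^*\Lambda$, where $\Lambda$ is the true stability region under fading. It uses a precomputed table that depends only on the topology and may be exponentially large. Second, whenever $\sigma^*>2/3$, a scheduler without this table stabilizes $(1-\epsilon)\Lambda$ using information from $O(1/\epsilon)$ interference hops, with an absolute constant. For fixed $\epsilon$ its work per slot is quasi-polynomial, and polynomial if the interference degree is bounded. Both the order $1/\epsilon$ and the threshold $2/3$ are optimal. On some $n$-link networks with $\sigma^*=2/3$ and spatially correlated fading, no scheduler that sees current channels within $o(\log n)$ hops stabilizes $0.83\Lambda$.
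\end{abstract}

\section{Introduction}
Wireless links that share a band cannot all transmit at once, so a scheduler must pick a non-interfering set of links in each slot. Under fading it should also favor links whose channels are currently good. A scheduler is judged by the arrival rates that it can stabilize, and by the computation and information that it needs.

The MaxWeight policy stabilizes the whole stability region $\Lambda$, with or without fading \cite{TE,ESP}. It gathers the state of the entire network and solves a problem that is NP-hard in general \cite{SMS}. Greedy Maximal Scheduling (GMS) is far simpler. For static channels its worst-case efficiency is the Local Pooling Factor (LPF) $\sigma^*$ \cite{DW,JLS}, a parameter of the topology that has been evaluated for many networks \cite{LBX,Birand}.

Under fading, the LPF has so far given weaker guarantees. The GFS scheduler of Sridharan and Koksal stabilizes $\sigma^*\hat\Lambda$, where $\hat\Lambda$ is the stability region of the static network with the mean link rates \cite[Theorem 1]{SK}. This region leaves out the gain from opportunistic scheduling. GFS also needs the channel statistics, the current global channel state, and a virtual queue at each link for every such state. Reddy, Sanghavi and Shakkottai \cite{RSS} bounded the efficiency of GMS by a fading version of the LPF, which can be less than $1$ when $\sigma^*=1$. They also considered the average of the per-state rate regions, each scaled by its own LPF, and showed that GMS can fail to stabilize it under adversarial timing.

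In this paper, we first give a greedy scheduler, PGS, that stabilizes this averaged region, and hence $\sigma^*\Lambda$, on every network (Theorem~\ref{th1}). It needs a table computed from the topology, of exponential size in general. Our main result is that the loss $\sigma^*$ can be avoided too, as soon as $\sigma^*>2/3$. On such networks a local scheduler, LFS, stabilizes $(1-\epsilon)\Lambda$ with information from $O(1/\epsilon)$ hops, whatever the size, the degrees and the fading law (Theorem~\ref{th2}). The reason is structural: all conflict graphs with $\sigma^*>2/3$ exclude one fixed planar graph as an induced minor. This lets us apply results of graph theory, two of them from recent preprints \cite{AN,BC}. We then show that the guarantee fails at $\sigma^*=2/3$, and that the order $1/\epsilon$ is needed even at $\sigma^*=1$ (Theorem~\ref{th3}).

\section{System Model}
The network has a set $\cE$ of $n$ links carrying single-hop traffic. Interference is binary and symmetric. The \emph{conflict graph} $H$ has vertex set $\cE$ and joins two links if they interfere. Distances, hops and degrees refer to $H$. A \emph{schedule} is an independent set of $H$. The \emph{interference degree} is the largest size of a schedule contained in the closed neighborhood of a link. For a vector $w$ and a set $S$ we write $w(S)=\sum_{l\in S}w_l$.

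The channel state $j(t)$ is an irreducible Markov chain on $\{1,\dots,J\}$ with stationary law $\pi$. In state $j$, link $l$ has rate $c_l^j\in[0,c_{\max}]$, and $\bar c_l=\sum_j\pi^jc_l^j>0$. Rates may be arbitrarily correlated across links. Given the channel process, the arrival vectors $A(t)$ are independent, and the law of $A(t)$ depends only on $j(t)$. Its mean $\lambda^{j(t)}$ is finite, and $\lambda=\sum_j\pi^j\lambda^j$ is the arrival rate vector. If $S(t)$ is the schedule in slot $t$, then
\[
q_l(t+1)=\bigl(q_l(t)-b_l(t)\bigr)^++A_l(t),
\]
where $b_l(t)=c_l^{j(t)}$ for $l\in S(t)$ and $b_l(t)=0$ otherwise. The \emph{weight} of link $l$ is $w_l=q_l(t)c_l^{j(t)}$, and $w^*$ is the largest weight of a schedule. In running times we take weights to be integers and omit factors polynomial in their bit length.

Let $\Lambda^j$ be the convex hull of the rate vectors of all schedules in state $j$. The stability region is $\Lambda=\sum_j\pi^j\Lambda^j$. The region $\hat\Lambda$ is the corresponding convex hull for the fixed rates $\bar c_l$. Using the same schedule in all states shows that $\hat\Lambda\subseteq\Lambda$.

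The network is \emph{stable} if $(q(t),j(t))$ reaches some fixed bounded set in finite expected time from every state, and the expected return time is bounded on that set. For integer data this is the usual positive recurrence. A scheduler \emph{stabilizes} a region $\Gamma$ if the network is stable whenever $\lambda+\eta\one\in\Gamma$ for some $\eta>0$.

In related work, randomized schedulers attain $\Lambda$ under fading at the cost of memory that is typically exponential in $n$; see the discussion in \cite{LLS}. A fraction $1-\epsilon$ of the stability region has been obtained by cutting the network into pieces, in the manner of Baker \cite{Baker}, for topologies such as trees, geometric graphs and graphs of polynomial growth \cite{SMS,JS,SR}. LFS has the same form. What is new is that the LPF alone guarantees suitable cuts. Networks with LPF $1$ already include all chordal and all complete bipartite conflict graphs, so they need not have polynomial growth or exclude any minor.

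\subsection{Performance Lost by Using Mean Rates}
The region $\hat\Lambda$ can be much smaller than $\Lambda$. Let all $n$ links interfere with each other, so that $\sigma^*=1$. Let each link independently have rate $1$ with probability $1/n$, and rate $0$ otherwise. Every vector in $\hat\Lambda$ has total rate at most $1/n$. Serving any link of rate $1$ gives total rate $1-(1-1/n)^n\ge1-1/e$. Thus replacing $\hat\Lambda$ by $\Lambda$ can multiply the guarantee by a factor of order $n$.

\section{A Pooling-Order Greedy Scheduler (PGS)}
Like GMS, our first scheduler scans the links once and selects each link that does not conflict with those already selected. It differs in the order of the scan.

For nonempty $L\subseteq\cE$, let $\cM_L$ be the family of maximal independent sets of the induced subgraph $H[L]$. Fix a vector $a^L\ge0$ supported on $L$ that maximizes $\min_{M\in\cM_L}a^L(M)$ subject to $a^L(M)\le1$ for all $M\in\cM_L$. The maximum is positive, so $a^L\ne0$. These vectors depend only on $H$ and are tabulated in advance. In each slot PGS does the following.
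\begin{itemize}
\item[(1)] Put $w^1=w$. For $k=1,2,\dots$, let $L_k=\{l:w^k_l>0\}$. If $L_k$ is empty, go to step (2). Otherwise put $w^{k+1}=w^k-\theta_ka^{L_k}$, where $\theta_k$ is the largest number that keeps $w^{k+1}\ge0$.
\item[(2)] Let $L_m$ be the last nonempty set. Scan $L_m$, then $L_{m-1}\setminus L_m$, and so on, ending with $\cE\setminus L_1$. Select links greedily in this order.
\end{itemize}
If $w=0$, any order may be used. Each pass of step (1) removes a link, so $m\le n$. A slot thus costs $O(n^2)$ arithmetic operations and at most $n$ lookups in a table of $2^n-1$ vectors. Step (1) is an instance of the local ratio method \cite{BarNoy}. With indicator vectors of neighborhoods in place of $a^L$, it is the algorithm for graphs with elimination orderings studied in \cite{YB}.

\subsection{Performance Analysis of PGS}
We identify sets with their indicator vectors, and write $Co$ for the convex hull.

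\begin{defn}[\cite{JLS}]
For nonempty $L\subseteq\cE$, let
\[
\sigma(L)=\min\{\sigma:\sigma\mu\ge\nu\text{ for some }\mu,\nu\in Co(\cM_L)\}.
\]
The LPF of the network is $\sigma^*=\min_L\sigma(L)$.
\end{defn}

Multiplying coordinates by positive link rates does not change $\sigma(L)$, so this is the parameter used in \cite{SK}. Deleting links cannot decrease the LPF. Let $\sigma_j\ge\sigma^*$ be the LPF of the subnetwork $\{l:c_l^j>0\}$, with $\sigma_j=1$ if this set is empty.

\begin{theorem}\label{th1}
On every network, PGS stabilizes the region
\[
\Gamma=\sum_j\pi^j\sigma_j\Lambda^j\ \supseteq\ \sigma^*\Lambda\ \supseteq\ \sigma^*\hat\Lambda .
\]
If the channel states are i.i.d., the arrivals have finite variance and $\lambda+\eta\one\in\Gamma$, then
\begin{equation}\label{eq:backlog}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_l\E q_l(t)\le\frac1{2\eta}\sum_l\E\bigl[A_l^2+c_l^2\bigr].
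\end{equation}
\end{theorem}

Theorem~\ref{th1} contains the region guaranteed in \cite{SK}. Neither the scheduler nor the bound \eqref{eq:backlog} depends on the number of channel states. If $\sigma^*=1$, then PGS is throughput optimal under every fading law.

We prove the theorem by first bounding the weight of the schedule in a single slot. Lemma~\ref{lem:drift} then turns that bound into stability. The first lemma is the dual description of the LPF from \cite{DW,LBX}.

\begin{lem}\label{lem:dual}
We have $\min_{M\in\cM_L}a^L(M)=\sigma(L)$.
\end{lem}
\begin{proof}
If $\sigma\mu\ge\nu$ with $\mu,\nu\in Co(\cM_L)$, then $\sigma\ge\sigma a^L\cdot\mu\ge a^L\cdot\nu\ge\min_Ma^L(M)$. Conversely, let $0\le\sigma<\sigma(L)$. The compact convex set $\{\sigma\mu-\nu:\mu,\nu\in Co(\cM_L)\}$ misses the nonnegative orthant of $\mathbb R^L$. By separation, some nonzero $a\ge0$ satisfies $a\cdot\nu>\sigma a\cdot\mu$ for all such $\mu,\nu$. Every link of $L$ lies in a member of $\cM_L$, so we may scale $a$ to have $\max_Ma(M)=1$. Then $\min_Ma^L(M)\ge\min_Ma(M)>\sigma$.
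\end{proof}

\begin{lem}\label{lem:ratio}
In state $j$, the schedule $S$ chosen by PGS has $w(S)\ge\sigma_jw^*$.
\end{lem}
\begin{proof}
Step (1) gives $w=\sum_{k\le m}\theta_ka^{L_k}$. For any schedule $I$, the set $I\cap L_k$ extends to a member of $\cM_{L_k}$, so $a^{L_k}(I)\le1$. Hence $w^*\le\sum_k\theta_k$. The links of $L_k$ are scanned before all others, so $S\cap L_k\in\cM_{L_k}$. They all have positive rate in state $j$, so Lemma~\ref{lem:dual} gives $a^{L_k}(S)\ge\sigma_j$. Therefore $w(S)\ge\sigma_j\sum_k\theta_k$.
\end{proof}

The next lemma is the standard principle of imperfect scheduling \cite{LS}. We include a proof that covers Markov channels and arrivals with only a finite mean.

\begin{lem}\label{lem:drift}
Let $\gamma_j\in[0,1]$. Suppose that $S(t)$ is a function of $q(t)$, $j(t)$ and fresh independent randomness, and that $\E[w(S(t))\mid q(t),j(t)]\ge\gamma_{j(t)}w^*$. Then the scheduler stabilizes $\Gamma=\sum_j\pi^j\gamma_j\Lambda^j$, and \eqref{eq:backlog} holds under the assumptions stated for it.
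\end{lem}
\begin{proof}
Write $\lambda+\eta\one=\sum_j\pi^jx^j$ with $x^j\in\gamma_j\Lambda^j$. By hypothesis,
\begin{equation}\label{eq:slot}
\E[q(t)\cdot b(t)\mid q(t),j(t)]\ge q(t)\cdot x^{j(t)}.
\end{equation}
By irreducibility there is a $T$ such that, from every initial channel state,
\[
\sum_{t<T}\E\bigl[\lambda^{j(t)}-x^{j(t)}\bigr]\le-\tfrac12T\eta\one .
\]
Fix $j(0)$ and $q=q(0)\neq0$, and let $D=q(T)-q$. In the Euclidean norm, $\|q(t)-q\|\le Y$ for all $t\le T$, where $Y=\sum_{t<T}\|A(t)\|+T\sqrt n\,c_{\max}$. The variable $Y$ is integrable and its law does not depend on $q$.

Link $l$ can have unused service before time $T$ only if $q_l<Tc_{\max}$. Also, replacing $q(t)$ by $q$ changes the expectation of either side of \eqref{eq:slot} by at most $\sqrt n\,c_{\max}\E Y$. Hence
\[
\E[q\cdot D]\le-\tfrac12T\eta\|q\|+C
\]
with $C$ independent of $q$. Moreover,
\[
\|q+D\|\le\|q\|+\frac{q\cdot D}{\|q\|}+\min\Bigl\{\frac{Y^2}{2\|q\|},2Y\Bigr\}.
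\]
By dominated convergence, the last term has expectation tending to $0$ as $\|q\|\to\infty$. So $\E\|q(T)\|\le\|q\|-T\eta/4$ outside a bounded set. By Foster's criterion this set is reached in expected time at most $4\|q\|/\eta$. Since $\E\|q(1)\|\le\|q\|+\E Y$, the expected return time is bounded on the set.

For \eqref{eq:backlog}, squaring the queue recursion gives
\[
q_l(t+1)^2\le q_l(t)^2+A_l^2+b_l^2+2q_l(t)(A_l-b_l).
\]
With i.i.d.\ states, $j(t)$ is independent of $q(t)$. By \eqref{eq:slot}, $\E\|q(t)\|^2$ therefore increases in one slot by at most $\sum_l\E[A_l^2+c_l^2]-2\eta\sum_l\E q_l(t)$. Summing over $t$ proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Lemma~\ref{lem:ratio}, Lemma~\ref{lem:drift} applies with $\gamma_j=\sigma_j$. Each $\Lambda^j$ is convex and contains $0$, so $\sigma_j\Lambda^j\supseteq\sigma^*\Lambda^j$.
\end{proof}

\section{A Local Scheduler for Networks with Fading Channels (LFS)}
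PGS needs global information, and its guarantee still contains the factor $\sigma^*$. We now remove both limitations, and the table, when $\sigma^*>2/3$.

\begin{defn}
An \emph{$(\epsilon,r)$-pattern} of $H$ is a list of sets $Z_1,\dots,Z_m\subseteq\cE$ with two properties. Each link lies in at most $\epsilon m$ of the sets. For each $k$, any two links in the same component of $H-Z_k$ are at distance at most $r$ in $H$.
\end{defn}

LFS uses an $(\epsilon/2,r)$-pattern, chosen in advance from the topology. In each slot it does the following.
\begin{itemize}
\item[(1)] A shared random index $k$ is drawn uniformly from $\{1,\dots,m\}$. The links of $Z_k$ stay silent. We call the components of $H-Z_k$ \emph{clusters}.
\item[(2)] Each cluster activates a schedule of its own links whose weight is at least $1-\epsilon/2$ times the best in that cluster.
\end{itemize}
Different clusters do not interfere, so the result is a schedule. A link needs only the queue lengths and current rates within distance $r$.

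\subsection{Performance Analysis of LFS}
\begin{theorem}\label{th2}
There is an absolute constant $K$ with the following property. Let $\sigma^*=2/3+\delta$ with $\delta>0$, and let $0<\epsilon<1$. Then LFS can be run with radius
\[
r\le\min\Bigl\{\frac K\epsilon,\ \frac4\epsilon+\frac1\delta+1\Bigr\}.
\]
It stabilizes $\Gamma=(1-\epsilon)\Lambda$ under every fading law, and \eqref{eq:backlog} holds under the assumptions stated for it. For fixed $\epsilon$, the work per slot in a cluster of $N$ links is
\begin{itemize}
\item[(a)] quasi-polynomial, that is $2^{(\log N)^{O(1)}}$, in general;
\item[(b)] polynomial in $N$ if the interference degree is bounded;
\item[(c)] bounded by a constant if the maximum degree is bounded.
\end{itemize}
\end{theorem}

The radius $K/\epsilon$ and the bounds on the work do not deteriorate as $\sigma^*$ approaches $2/3$. The second bound on the radius has explicit constants, and its pattern is found by breadth-first search. We make no claim about the offline time needed to find the pattern for the first bound.

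We first state the results from graph theory that we use. A graph $F$ is an \emph{induced minor} of $H$ if $H$ has disjoint nonempty connected sets $B_v$, $v\in V(F)$, such that an edge joins $B_u$ and $B_v$ exactly when $uv\in E(F)$. It is a \emph{$p$-fat minor} if there are connected sets $B_v$, and a path $P_{uv}$ from $B_u$ to $B_v$ for each edge $uv$, such that any two of these objects are at distance at least $p$, except for a path and the set at one of its ends. A $3$-fat minor is an induced minor: shorten each $P_{uv}$ until its interior avoids $B_u\cup B_v$, and add the interior to one of these two sets.
\begin{itemize}
\item[(R1)] \cite{Thomassen} For each positive integer $g$, every graph of sufficiently large treewidth has a cycle of length divisible by $g$.
\item[(R2)] \cite[Theorem 1]{AN} For fixed $F$ and $p$, graphs with no $p$-fat $F$ minor have bounded Assouad--Nagata dimension. That is, there are constants $h$ and $\rho$ such that, for each such graph and each $s\ge1$, the vertices are covered by $h$ families of sets, where each set has diameter at most $\rho s$ in the graph and distinct sets in one family are at distance greater than $s$.
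\item[(R3)] \cite{BC} For fixed $F$ and $\beta>0$, an independent set of at least $1-\beta$ times the maximum weight can be found in quasi-polynomial time in graphs with no induced $F$ minor.
\end{itemize}

The proof of Theorem~\ref{th2} has four lemmas. The first two extract structure from the LPF. The other two construct the pattern and implement step (2). Lemma~\ref{lem:cycle} follows from the known LPF of cycles \cite{Birand}, which was used in \cite{WW} to bound the LPF of random networks.

\begin{lem}\label{lem:cycle}
Let $\sigma^*=2/3+\delta$ with $\delta>0$. If $H$ has an induced cycle of length $\ell\ge4$, then $\ell$ is not divisible by $6$, and $\ell\le1+2/\delta$.
\end{lem}
\begin{proof}
The cycle has maximal independent sets of sizes $\lceil\ell/3\rceil$ and $\lfloor\ell/2\rfloor$. Averaging each over all rotations gives two constant vectors. Hence $\sigma^*\le\lceil\ell/3\rceil/\lfloor\ell/2\rfloor$. This ratio is $2/3$ if $6$ divides $\ell$, and is always at most $2/3+2/(\ell-1)$.
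\end{proof}

\begin{lem}\label{lem:minor}
There is a fixed planar graph $F$ that is not an induced minor of any conflict graph with $\sigma^*>2/3$.
\end{lem}
\begin{proof}
Let $W$ be a planar graph with all degrees $2$ or $3$ whose treewidth is large enough for (R1) with $g=12$. A large hexagonal grid will do. Let $F$ be $W$ with every edge subdivided once. Suppose that $F$ is an induced minor of $H$, with sets $B_v$ for $v\in V(W)$ and $B_e$ for $e\in E(W)$.

We first make each $B_e$ a single link. For $e=uv$, take a shortest path from $B_u$ to $B_v$ with interior in $B_e$. Its interior $z_1,\dots,z_k$ is nonempty, since no edge joins $B_u$ and $B_v$. Only $z_1$ has a neighbor in $B_u$. Replace $B_e$ by $\{z_1\}$ and add $z_2,\dots,z_k$ to $B_v$. The sets still represent $F$ as an induced minor. After treating all edges, write $B_e=\{z_e\}$.

For distinct edges $e,f$ at a vertex $v$, choose a shortest path from $z_e$ to $z_f$ with interior in $B_v$. Call its length $\ell_v(e,f)$. Given a cycle $Q$ of $W$, concatenate these paths around $Q$. The result $\tilde Q$ is an induced cycle of $H$. Indeed, each path is induced, no edge joins two different sets $B_v$, and among all our sets $z_{uv}$ has neighbors only in $B_u$ and $B_v$.

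We next express the length of $\tilde Q$ through edge weights on $W$. If $v$ has three edges $e,f,f'$, put
\[
y_v(e)=\ell_v(e,f)+\ell_v(e,f')-\ell_v(f,f').
\]
If it has two edges $e,f$, put $y_v(e)=\ell_v(e,f)$. In both cases $y_v(e)+y_v(f)=2\ell_v(e,f)$. Give each edge $e=uv$ the integer weight $y_u(e)+y_v(e)$. Then every cycle $Q$ has total weight $2|\tilde Q|$.

Replace each edge of $W$ by a path whose length is positive and congruent to the weight of the edge modulo $12$. This does not decrease the treewidth. By (R1), some cycle $Q$ of $W$ has weight divisible by $12$. Then $6$ divides $|\tilde Q|$, contrary to Lemma~\ref{lem:cycle}.
\end{proof}

\begin{lem}\label{lem:pattern}
There is an absolute constant $K_0$ such that, if $\sigma^*=2/3+\delta$ with $\delta>0$ and $0<\beta<1$, then $H$ has a $(\beta,K_0/\beta)$-pattern and a $(\beta,2/\beta+1/\delta+1)$-pattern.
\end{lem}
\begin{proof}
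The length $m$ of each list below depends only on $\beta$. We may therefore treat components separately and assume that $H$ is connected.

By Lemma~\ref{lem:minor}, $H$ has no $3$-fat $F$ minor, so (R2) holds with absolute constants $h,\rho$. Put $m=\lceil h/\beta\rceil$, and take families $\cU_1,\dots,\cU_h$ for $s=2m$. Let $f_i(l)$ be the distance from $l$ to the union of $\cU_i$. For $1\le k\le m$, define
\[
Z_k=\{l:f_i(l)=k\text{ for some }i\}.
\]
Each link lies in at most $h\le\beta m$ of these sets.

Let $C$ be a component of $H-Z_k$. Some $f_i$ vanishes at a link of $C$. This function changes by at most $1$ along an edge and never equals $k$ on $C$, so $f_i\le m-1$ on $C$. Distinct members of $\cU_i$ are more than $2m$ apart and $C$ is connected. Hence all of $C$ is within distance $m-1$ of a single member. Its diameter in $H$ is at most $2(\rho+1)m\le K_0/\beta$, where $K_0=4h(\rho+1)$.

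For the second pattern we use a layering argument, as in \cite{CD}. Fix a root and let layer $i$ consist of the links at distance $i$ from it. Put $m=\lceil1/\beta\rceil$, and let $Z_k$ be the union of the layers $i\equiv k\pmod m$. Each link lies in one set. Let $u,v$ be in the same component of $H-Z_k$. If no deleted layer precedes this component, both are within distance $m-1$ of the root.

Otherwise let $i$ be the last deleted layer before the component. Shortest paths from $u,v$ to the root meet layer $i$ at links $u',v'$ after at most $m-1$ steps. Suppose that $u',v'$ are distinct and nonadjacent. They are joined by a path with interior in layers after $i$, and by a path with interior in layers before $i$. Shortest paths of these two kinds form an induced cycle, since no edge skips a layer. By Lemma~\ref{lem:cycle}, $u'$ and $v'$ are at distance at most $1/\delta+1$. This also holds if they are equal or adjacent. Thus $u$ and $v$ are at distance at most $2(m-1)+1/\delta+1$.
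\end{proof}

The last lemma uses an exchange argument of the kind familiar from geometric local search \cite{CH}.

\begin{lem}\label{lem:swap}
Fix $d$ and $0<\beta<1$. In a network of $N$ links with LPF above $2/3$ and interference degree at most $d$, a schedule of weight at least $(1-\beta)w^*$ can be found in time polynomial in $N$.
\end{lem}
\begin{proof}
Put $\beta'=\beta/(2d+2)$ and $k=(d+1)^{\lceil K_0/\beta'\rceil}$. A \emph{swap} adds to the current schedule $S$ an independent set $T$ of at most $k$ links, possibly empty, and drops the links that conflict with $T$. The best swap can be found in time $N^{k+O(1)}$.

Let $I$ be a schedule of weight $w^*>0$. The graph $H'=H[S\cup I]$ has maximum degree at most $d$ and LPF above $2/3$. Take a $(\beta',K_0/\beta')$-pattern of $H'$. Its clusters have at most $k$ links. For a set $Z$ of the pattern, let $I_Z$ consist of the links of $I$ whose closed neighborhoods in $H'$ avoid $Z$. Each link of $I$ is excluded for at most a fraction $(d+1)\beta'=\beta/2$ of the sets. So some $Z$ has $w(I_Z)\ge(1-\beta/2)w^*$.

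For a component $C$ of $H'-Z$, the swap with $T=I_Z\cap C$ drops only links of $S\cap C$. It gains at least $w(I_Z\cap C)-w(S\cap C)$. Over the at most $N$ components, these bounds sum to at least the gap $(1-\beta/2)w^*-w(S)$. While the gap is positive, the best swap therefore multiplies it by at most $1-1/N$, and the best swap never increases it. Starting from $S=\emptyset$, the gap is at most $\beta w^*/2$ after $\lceil N\ln(2/\beta)\rceil$ best swaps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Use the better pattern of Lemma~\ref{lem:pattern} with $\beta=\epsilon/2$, and let $K=2K_0$. Let $I$ be a schedule of weight $w^*$. In each cluster $C$, step (2) obtains weight at least $(1-\epsilon/2)w(I\cap C)$. Averaging over the index $k$ gives
\[
\E w(S)\ge(1-\epsilon/2)\,\E w(I\setminus Z_k)\ge(1-\epsilon)w^*.
\]
Lemma~\ref{lem:drift} now gives stability and \eqref{eq:backlog}. Each cluster has LPF above $2/3$. So (a) follows from Lemma~\ref{lem:minor} and (R3), and (b) follows from Lemma~\ref{lem:swap}. If the maximum degree is $\Delta$, a cluster has at most $(\Delta+1)^{K/\epsilon}$ links, and exhaustive search gives (c).
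\end{proof}

If global information is available, the whole network can be treated as one cluster, and (a) and (b) need no pattern. In two cases $\epsilon$ can then be removed.

\begin{cor}\label{cor}
MaxWeight, which stabilizes all of $\Lambda$, can be run with
\begin{itemize}
\item[(a)] $O(n)$ operations per slot, if $\sigma^*>2/3$ and the maximum degree is bounded;
\item[(b)] $n^{O(\log^3n)}$ operations per slot, if $\sigma^*\ge2/3+\delta$ for a fixed $\delta>0$.
\end{itemize}
\end{cor}
\begin{proof}
Graphs of bounded degree that exclude a fixed planar induced minor have bounded treewidth \cite{Korhonen}. By Lemma~\ref{lem:minor} this applies to $H$. Dynamic programming on a tree decomposition, computed once, gives (a). In graphs whose induced cycles have bounded length, a maximum weight independent set can be found in time $n^{O(\log^3n)}$ \cite{GLPPR}. With Lemma~\ref{lem:cycle} this gives (b).
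\end{proof}

\subsection{Performance Limits of Local and Efficient Schedulers}
We now show that the threshold and the order of the radius cannot be improved. The schedulers we rule out may know the topology, all statistics, all queue lengths and the whole past, and may share randomness. Only their use of the current channel rates is restricted.

A scheduler is \emph{$r$-local} if, given all this other information, the activation of each link is a function of the current rates within distance $r$. It has \emph{size $s$} if, given that information, its schedule is computed from the current rates by a Boolean circuit of size at most $s$. In this subsection rates are $0$ or $1$, and channel states are i.i.d.\ over time but correlated across links.

A class of schedulers \emph{fails at $\gamma$} if, for some $\lambda^\circ\in\Lambda$, independent Bernoulli arrivals of rate $\gamma\lambda^\circ$ make the backlog grow linearly, almost surely, under every scheduler in the class. The region $\Lambda$ is convex and contains a positive multiple of $\one$. So no scheduler in such a class stabilizes $\gamma'\Lambda$ for any $\gamma'>\gamma$.

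\begin{theorem}\label{th3}
\leavevmode
\begin{itemize}
\item[(a)] Let $2\sqrt2-2<\gamma<1$, where $2\sqrt2-2\approx0.8284$. There are $\kappa>0$ and arbitrarily large networks of bounded degree with $\sigma^*=2/3$, each with a fading law, on which $(\kappa\log n)$-local schedulers fail at $\gamma$.
\item[(b)] Suppose that some problem in NP has no circuits of quasi-polynomial size. There is an absolute $\epsilon_0>0$ such that, for each quasi-polynomial $s(n)$, schedulers of size $s(n)$ fail at $1-\epsilon_0$ on arbitrarily large networks with $\sigma^*=2/3$, for suitable fading laws.
\item[(c)] For each integer $r\ge0$ there are a network with $\sigma^*=1$ and a fading law on which $r$-local schedulers fail at every $\gamma$ with $1-1/(2r+4)<\gamma<1$.
\end{itemize}
\end{theorem}

For a graph $G$, form a conflict graph $H_G$ by replacing each edge $uv$ with a path $u,m_{uv},m_{vu},v$. This is Poljak's construction \cite{Poljak}. We call the vertices of $G$ \emph{branch links} and the new vertices \emph{middle links}.

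\begin{lem}\label{lem:sub}
If $G$ has minimum degree at least $3$, then $H_G$ has LPF exactly $2/3$.
\end{lem}
\begin{proof}
Let $L$ be a nonempty set of links. If some link has degree at most $1$ in $H_G[L]$, every member of $\cM_L$ meets its closed neighborhood exactly once. Then $\sigma(L)=1$ by Lemma~\ref{lem:dual}.

Otherwise $L$ contains a middle link, and hence a whole path $u,m_{uv},m_{vu},v$. Give these links weights $1,2,2,1$, and all others weight $0$. A member of $\cM_L$ that contains one of the two middle links has weight $2$ or $3$. One that contains neither must contain $u$ and $v$, and has weight $2$. By Lemma~\ref{lem:dual}, $\sigma(L)\ge2/3$.

Finally, a graph of minimum degree at least $3$ has an even cycle. In $H_G$ it becomes an induced cycle of length divisible by $6$, so $\sigma^*\le2/3$ by Lemma~\ref{lem:cycle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
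In each part we find $y\ge0$ and a constant $\xi<y\cdot\lambda$ such that the conditional mean of $y\cdot b(t)$, given the past, is always at most $\xi$. The strong laws for i.i.d.\ sums and for bounded martingale differences then show that $y\cdot q(t)$ grows linearly. Throughout, we condition on the past and on the scheduler's randomness.

(a) Choose $d$ so that $d-1$ is a prime congruent to $1$ modulo $4$ and $\gamma>2\sqrt2-2+3/\sqrt d$. By \cite{LPS} there are connected $d$-regular graphs $G$ on arbitrarily many vertices $N$, with girth at least $\frac23\log_{d-1}N$, whose adjacency eigenvalues other than $d$ have absolute value at most $2\sqrt{d-1}$. The network $H_G$ has $n=(d+1)N$ links and maximum degree $d$. For small $\kappa$ and large $N$, the girth of $G$ exceeds $2r+1$, where $r=\lfloor\kappa\log n\rfloor$.

In each slot draw $x\in\{-1,1\}^{V(G)}$ uniformly. Branch links have rate $1$. Both middle links of an edge $uv$ have rate $(1-x_ux_v)/2$. Consider the schedule made of the branch links $u$ with $x_u=1$ and the middle links $m_{vu}$ with $x_v=-1$ and $x_u=1$. Its mean rate vector $\lambda^\circ\in\Lambda$ is $1/2$ on branch links and $1/4$ on middle links.

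Let $s_u(x)\in\{0,1\}$ indicate that an $r$-local scheduler activates branch link $u$. Put $p=\frac1N\sum_u\E s_u$. Sums over $uv$ below run over the edges of $G$. Splitting the vector $s$ into its constant part and the rest, and using the eigenvalue bound and Jensen's inequality, gives
\begin{equation}\label{eq:mix}
\sum_{uv}\E[s_us_v]\ge\tfrac12dNp^2-\sqrt d\,N .
\end{equation}

Let $g_u=x_us_u$. The rates are unchanged by $x\mapsto-x$, so $\E g_u=0$. Also, $g_u$ depends only on coordinates within distance $r$ of $u$ in $G$. Expand $g_u=\sum_{T\ne\emptyset}\hat g_u(T)\prod_{z\in T}x_z$. For fixed $T$ and $z\in T$, every $u$ with $\hat g_u(T)\ne0$ lies in the ball of radius $r$ about $z$. By the girth condition, this ball induces a tree.

For real numbers $f_u$ on a tree of maximum degree at most $d$, we have $\sum_{uv}f_uf_v\le\sqrt d\sum_uf_u^2$. To see this, root the tree and use $2f_uf_v\le f_u^2/\sqrt d+\sqrt d\,f_v^2$ when $u$ is the parent of $v$. Apply this to $f_u=\hat g_u(T)$ and sum over $T$. Parseval's identity gives
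\begin{equation}\label{eq:fourier}
\sum_{uv}\E[x_ux_vs_us_v]\le\sqrt d\sum_u\E g_u^2\le\sqrt d\,N .
\end{equation}
This step adapts the correlation bound for local rules on trees in \cite{BSV}.

At most one middle link of $uv$ is active, and none is if $s_u=s_v=1$. By \eqref{eq:mix} and \eqref{eq:fourier}, the mean total service of the middle links is at most
\[
\sum_{uv}\E\Bigl[\frac{1-x_ux_v}2(1-s_us_v)\Bigr]\le\frac{dN}4\Bigl(1-p^2+\frac4{\sqrt d}\Bigr).
\]
Let $\theta=\sqrt2-1$. Take $y=2\theta/N$ on branch links and $y=4/(dN)$ on middle links. Then $y\cdot\lambda^\circ=\theta+1=\sqrt2$, whereas
\begin{align*}
\E[y\cdot b]&\le2\theta p+1-p^2+4/\sqrt d\\
&\le1+\theta^2+4/\sqrt d<\sqrt2\,\gamma .
\end{align*}
The last step uses $1+\theta^2=\sqrt2(2\sqrt2-2)$ and the choice of $d$.

(b) For some $\zeta>0$, it is NP-hard to approximate the independence number $\alpha(G)$ of graphs of maximum degree at most $3$ within a factor $1-\zeta$ \cite{AK}. Put $\epsilon_0=\zeta/14$. Use the network $H_{K_N}$, $N\ge4$, which has $n=N^2$ links. Its channel states are the graphs $G$ of maximum degree at most $3$ on $V(K_N)$. In state $G$, the links of rate $1$ are the branch links and the middle links of the edges of $G$.

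A schedule whose set of branch links is $U$ has total rate at most $|U|-|E(G[U])|+|E(G)|$, and this bound can be attained. The largest total rate is therefore
\[
V_G=\alpha(G)+|E(G)|\le7\alpha(G),
\]
where we used $\alpha(G)\ge N/4$ and $|E(G)|\le3N/2$. For a circuit $P$ of size at most $s(n)$, let $v(P,G)$ be the total rate of its output in state $G$, or $0$ if the output is not a schedule.

Suppose that some law $\pi$ on the states has
\[
\max_P\E_\pi v(P,G)<(1-\epsilon_0)\E_\pi V_G .
\]
By continuity we may take $\pi$ of full support. Let $\lambda^\circ$ be the mean rate vector of optimal schedules, and let $y=\one$. Then schedulers of size $s(n)$ fail at $1-\epsilon_0$.

It remains to show that such a law exists for infinitely many $N$. Otherwise, for all large $N$, the minimax theorem gives a random circuit $P$ with $\E v(P,G)\ge(1-\epsilon_0)V_G$ for every $G$. By Markov's inequality, $v(P,G)\ge(1-2\epsilon_0)V_G$ with probability at least $1/2$. There are fewer than $2^{N^2}$ states, so some list of $N^2$ circuits contains such a circuit for every $G$. The best value on the list, minus $|E(G)|$, lies between $(1-14\epsilon_0)\alpha(G)$ and $\alpha(G)$. It is computed by a circuit of quasi-polynomial size, contrary to the assumption on NP.

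(c) Put $k=r+1$, and let $H$ be the path on links $0,\dots,2k+1$. Every nonempty induced subgraph has a link of degree at most $1$, so $\sigma^*=1$. There are two equally likely states. Only link $2k+1$ has rate $0$ in the first, and only link $0$ has rate $0$ in the second.

In the first state, the even links form the only independent set of $k+1$ links of rate $1$. In the second state the odd links do. Thus $\lambda^\circ=\frac12\one\in\Lambda$, with total rate $k+1$. Link $k$ belongs to exactly one of these two sets, but it sees the same rates in both states. In at least one state the total service is therefore at most $k$, and its mean is at most $k+1/2$. Take $y=\one$, and note that $(k+1/2)/(k+1)=1-1/(2r+4)$.
\end{proof}

\section{Example}
We compare the guarantees exactly on the three-link network of \cite{RSS}. Link $2$ conflicts with links $1$ and $3$, so $\sigma^*=1$. The rate vectors $(1,1,0)$, $(0,1,1)$ and $(1,1,1)$ are equally likely. All links carry the same load.

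Serving links $1$, $3$ and $2$ in the three states, respectively, uses only maximal schedules and gives each link rate $1/3$. The fading LPF of \cite{RSS} therefore guarantees GMS a load of at most $1/3$. The mean rates are $(2/3,1,2/3)$, so the guarantee for GFS is $2/5$. The mean total service cannot exceed $4/3$, so no scheduler supports a load above $4/9$. The load $4/9$ lies in $\Lambda$: serve $\{1,3\}$ in the third state, and give link $2$ two thirds of the slots in each other state. By Theorem~\ref{th1}, PGS is stable at every load below $4/9$.

\section{Conclusion}
Given a table computed from the topology, greedy scheduling can guarantee the fraction $\sigma^*$ of the true stability region under fading. When $\sigma^*>2/3$, any fraction $1-\epsilon$ is attainable with information from $O(1/\epsilon)$ hops. Both this threshold and this order of the radius are optimal. Our lower bounds use fading that is correlated across links, and we leave open whether independent fading moves the threshold. We also leave open the exact fraction that local schedulers can guarantee at $\sigma^*=2/3$.

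\end{document}
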